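# WHICH WEIGHTED AVERAGE GRADIENTS MAKE FRANK-WOLFE CONVERGE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every weighted average of past gradients supplies the Frank-Wolfe (FW) subproblem with a valid lower bound on the objective. This work asks which averages also supply a convergent algorithm. For weights that follow a smooth profile over the history, one convolution inequality is shown to be necessary and sufficient for convergence on all smooth convex problems. A tilted form of the inequality decides every rate $\mathcal O(k^{-\alpha})$ with $\alpha<1$. Convex profiles vanishing at the origin retain the rate $\mathcal O(1/k)$. In contrast, a moving average over the latest half of the gradients can fail to converge, and so can arbitrarily small perturbations of the customary linear weights. For linearly decreasing weights the worst-case exponent is found in closed form, and it takes every value in $(0,1)$.

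***Index Terms*—** Frank-Wolfe method, averaged gradients, worst-case convergence, multipliers

## 1. INTRODUCTION

The problem of interest is

$$\min_{\mathbf x\in\mathcal X} f(\mathbf x)\tag{1}$$

with $f$ smooth and convex, $\mathcal X\subset\mathbb R^d$ convex and compact, and $\mathbf x^*$ a minimizer. Each FW iteration [1, 2] minimizes a supporting hyperplane of $f$ over $\mathcal X$ and moves toward the result. Zhang, Li, and Giannakis [3] minimize a weighted average of past hyperplanes instead. They prove an $\mathcal O(1/k)$ rate for short-term, exponential, and long-term averages (FW-SA, FW-EA, and FW-LA). Their geometric justification, that the average still lies below $f$, applies to all convex weights. *Which weights actually work?*

If the mean age of the gradients is $o(k)$, their average tracks the current gradient, and convergence follows from the inexact-gradient analysis of FW [4]. The unresolved regime is a memory proportional to $k$, as in FW-LA. The guarantees we know there [3, 5, 6, 7] are sufficient conditions for recursive averages, in which the ratio between the weights of two past gradients never changes. Windows, and even combinations of two such averages, lie outside this class. On the negative side, cycles are known for the heavy-ball method [8, 9] and for heavy-ball FW with a constant step [10]. The latter disappear once the step is small enough, whereas the failures found here persist under the vanishing step $2/(k+2)$.

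Our tools have several precedents. The test is of Zames–Falb multiplier type [11, 8], and its energy resembles that of Levin and Nohel for delay equations [12]. Kharitenko and Scherer [13] used duality to show that multiplier tests are exact for time-invariant Lur'e systems when the dimension is free, and [9] builds rotating counterexamples by interpolation. The present setting has two nonlinearities, vanishing steps, growing memory, and a prescribed initialization. We obtain three results.

i) For twice continuously differentiable weight profiles, we give necessary and sufficient conditions for convergence and for each rate $\mathcal O(k^{-\alpha})$, $0<\alpha<1$. Each failure is witnessed by one finite-dimensional problem with no ties in its subproblems.

ii) We extend the $\mathcal O(LD^2/k)$ guarantee of FW-LA to all convex profiles vanishing at the origin.

iii) We derive sharp thresholds for tapered windows and exact exponents for affine profiles.

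**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[s]:=\min\{s^2,1\}$. Functions on $[0,\infty)$ are extended by zero in convolutions, written $*$. The symbol $c_0$ denotes a positive constant that may change between uses. The longer proofs are in the Appendix.

## 2. PRELIMINARIES

We keep the assumptions of [3].

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal X$.*

**Assumption 2.** *The function $f$ is convex on $\mathcal X$.*

**Assumption 3.** *The set $\mathcal X$ is convex and compact, with diameter $D$.*

An *instance* is a triple $(f,\mathcal X,\mathbf x_0)$ satisfying these assumptions in any finite dimension. Alg. 1 uses weights $w_k^\tau\ge0$ with $\sum_{\tau=0}^k w_k^\tau=1$, and breaks ties arbitrarily.

> **Algorithm 1** FW with general averaged gradients
>
> **Initialize** $\mathbf x_0\in\mathcal X$. **For** $k=0,1,\ldots$:
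> 1. $\mathbf g_{k+1}=\sum_{\tau=0}^k w_k^\tau\nabla f(\mathbf x_\tau)$
> 2. $\mathbf v_{k+1}\in\arg\min_{\mathbf x\in\mathcal X}\langle\mathbf g_{k+1},\mathbf x\rangle$
> 3. $\mathbf x_{k+1}=\frac{k}{k+2}\mathbf x_k+\frac{2}{k+2}\mathbf v_{k+1}$

With $A_k:=k(k+1)/2$, the last line reads

$$A_k\mathbf x_k=A_{k-1}\mathbf x_{k-1}+k\mathbf v_k.\tag{2}$$

Let $\ell_{\mathbf y}(\mathbf x):=f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle$ and $\Phi_{k+1}:=\sum_\tau w_k^\tau\ell_{\mathbf x_\tau}$. Then $\Phi_k\le f$, and $\mathbf v_k$ minimizes $\Phi_k$. The optimality error is therefore bounded by the generalized FW gap of [3]:

$$h_k:=f(\mathbf x_k)-f(\mathbf x^*)\ \le\ \mathcal G_k:=f(\mathbf x_k)-\Phi_k(\mathbf v_k).$$

## 3. FW WITH GENERAL WEIGHT PROFILES

### 3.1. Weight profiles

A *profile* is a probability density $\varphi$ on $[0,1]$ that has bounded variation and is continuous and positive at $1$. It defines the weights

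$$w_k^\tau:=\int_{\sqrt{A_\tau/A_{k+1}}}^{\sqrt{A_{\tau+1}/A_{k+1}}}\varphi(r)\,dr,\tag{3}$$

which are roughly $\varphi(\tau/k)/k$. The profile $\varphi(r)=2r$ gives exactly FW-LA, while $\varphi\equiv1$ gives asymptotically uniform weights. A polynomial profile can be implemented with one running sum per monomial.

### 3.2. A test for the profile

For $0\le\alpha<1$ and $s\ge0$, define

$$K_\alpha(s):=\tfrac12e^{-(1-\alpha)s/2}\varphi(e^{-s/2}),\qquad m_\alpha:=K_\alpha-K_\alpha',\qquad a:=\tfrac12\varphi(1).$$

For $\varphi\in C^2[0,1]$, we say that **condition $(\mathrm C_\alpha)$** holds if there are a nonnegative $\nu\in L^1(0,\infty)$ and a number $c\ge\|\nu\|_1$ such that

$$m_\alpha'+c\,m_\alpha+a\,\nu\ \le\ \nu*m_\alpha\quad\text{a.e. on }(0,\infty).\tag{4}$$

This is a linear feasibility problem in $(c,\nu)$.

**Geometric interpretation.** Introduce the logarithmic times $t_k:=\ln A_k$ and the intervals $I_k:=[t_k,t_{k+1})$, with $I_0:=(-\infty,0)$. Then

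$$w_k^\tau=\int_{I_\tau}K_0(t_{k+1}-t)\,dt,\tag{5}$$

so the average is a time-invariant filter on this clock. The current $\mathbf v_k$ is feasible for every earlier subproblem, which gives one inequality per earlier time. The function $\nu$ weights these inequalities. Condition (4) says that their combination leaves a nonnegative multiple of the gap between $f$ and each old hyperplane.

### 3.3. Convergence when the test holds

**Lemma 1.** *Let $\varphi\in C^2[0,1]$ satisfy $(\mathrm C_\alpha)$. If $\alpha=0$, then $h_k\to0$ on every instance. If $\alpha>0$, then $\mathcal G_k\le C\,LD^2k^{-\alpha}$ for all $k\ge1$, where $C$ depends only on $\varphi$ and $\alpha$.*

### 3.4. Counterexamples when the test fails

Suppose that the iterates rotate steadily in logarithmic time. Let $R(s)$ be the inner product of a gradient with the iterate $s$ time units later. Convexity forces $R$ to be largest at $s=0$. The corresponding inner product of $\mathbf g$ and $\mathbf v$ is $T_0R(s)$, where

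$$T_\alpha R(s):=\int_0^\infty K_\alpha(y)\,(R+R')(s+y)\,dy.$$

The subproblem forces this quantity to be smallest at $s=0$.

Accordingly, call a function $Q$ *peaked* if $Q(0)-Q(s)\ge c_0[s]$ for all real $s$. An *$\alpha$-reversal* is a real $R\in C_c^\infty(\mathbb R)$ such that both $R$ and $-T_\alpha R$ are peaked.

**Lemma 2.** *If $\varphi\in C^2[0,1]$ violates $(\mathrm C_\alpha)$, then it has an $\alpha$-reversal.*

**Lemma 3.** *For any profile, the set of $\alpha$ admitting an $\alpha$-reversal is open in $[0,1)$. For each such $\alpha$ there is an instance on which every subproblem has a unique solution and $\liminf_k k^\alpha h_k>0$. When $\alpha=0$, the error $h_k$ tends to a positive limit.*

These lemmas give the main result.

**Theorem 1.** *Let $\varphi\in C^2[0,1]$ be a profile.*

*i) Alg. 1 has $h_k\to0$ on every instance if and only if $(\mathrm C_0)$ holds. Otherwise, $\lim_kh_k>0$ on some instance.*

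*ii) For $0<\alpha<1$, it has $h_k=\mathcal O(k^{-\alpha})$ on every instance if and only if $(\mathrm C_\alpha)$ holds. In that case $\mathcal G_k=\mathcal O(LD^2k^{-\alpha})$ uniformly over instances. Otherwise, $k^\alpha h_k\to\infty$ on some instance.*

*Proof.* Sufficiency is Lemma 1. Necessity follows from Lemmas 2 and 3. In ii), openness lets us apply Lemma 3 with an exponent slightly below $\alpha$. □

### 3.5. Convergence of convex profiles

A large class of profiles attains the endpoint $\alpha=1$, with no differentiability required.

**Theorem 2.** *If the profile $\varphi$ is convex and $\varphi(0)=0$, then for all $k\ge1$*

$$\mathcal G_k\le\frac{2\varphi(1)LD^2}{k+1}.$$

The linear member of this class is FW-LA, so Theorem 2 contains [3, Theorem 3].

## 4. CASE STUDIES

We now evaluate the test analytically. With $r=e^{-s/2}$, differentiation gives $m_\alpha'(s)=-\frac18r^{1-\alpha}H_\alpha(r)$, where

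$$H_\alpha(r):=(1-\alpha)(3-\alpha)\varphi(r)+(5-2\alpha)r\varphi'(r)+r^2\varphi''(r).$$

**Corollary 1.** *For a $C^2$ profile, $H_\alpha\ge0$ on $[0,1]$ is sufficient for $(\mathrm C_\alpha)$, and $H_\alpha(1)\ge0$ is necessary. In particular, let $\varphi(r)\propto1-\beta r$ with $0<\beta<1$. Then Alg. 1 converges on every instance exactly when $\beta\le3/8$. For $0<\alpha<1$, it has rate $\mathcal O(k^{-\alpha})$ on every instance exactly when*

$$\beta\le\frac{(1-\alpha)(3-\alpha)}{(2-\alpha)(4-\alpha)}.$$

*Proof.* For sufficiency take $c=0$ and $\nu=0$. For necessity put $M=\int K_\alpha$, so that $\int m_\alpha=M+a$. Integrating (4) gives $m_\alpha(0)\ge c(M+a)-\|\nu\|_1M\ge0$. Dropping $a\nu$ from (4) and letting $s\downarrow0$ then gives $m_\alpha'(0)\le-c\,m_\alpha(0)\le0$.

For the affine profile, $H_\alpha(r)\propto(1-\alpha)(3-\alpha)-\beta(2-\alpha)(4-\alpha)r$. This is smallest at $r=1$, so the two conditions coincide. □

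For example, $\beta=1/4$ has worst-case exponent exactly $(5-\sqrt{13})/3\approx0.465$.

Favoring recent gradients does not guarantee convergence either. For nondecreasing $\varphi$, read $m_0$ as the nonnegative measure $K_0\,ds-dK_0$ on $(0,\infty)$. Let $V$ be the supremum of $\int\rho'\,dm_0$ over $\rho\in C_c^\infty(0,\infty)$ with $|\rho|\le1$. This is the total variation of the density of $m_0$. It is infinite if $m_0$ has an atom or an unbounded density.

**Lemma 4.** *A nondecreasing profile that is $C^1$ near $1$ and satisfies $V>7m_0(0)$ has a $0$-reversal. Here $m_0(0)$ is the density at $0$.*

**Corollary 2.** *i) Let $0<r_0<1$ and $p\ge0$, and let $\varphi(r)\propto(r-r_0)^p$ for $r>r_0$, with $\varphi=0$ elsewhere. If $p\ge1$, then $\mathcal G_k=\mathcal O(LD^2/k)$. If $p<1$, then $\lim_kh_k>0$ on some instance.*

*ii) The increasing analytic profiles $\varphi_n(r)\propto2r+n^{-3/2}\sin(nr)$ tend to that of FW-LA in $C^1[0,1]$. For every large $n$, there is an instance on which $\varphi_n$ gives $\lim_kh_k>0$.*

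*Proof.* In i), Theorem 2 covers $p\ge1$, while $V=\infty$ for $p<1$. In ii), $V=\frac14\int_0^1|H_0|\,dr$ has order $\sqrt n$ and $m_0(0)$ stays bounded. Apply Lemmas 4 and 3. □

The case $p=0$ is the plain moving average. It fails however small the retained fraction $1-r_0$ of the history is. A linear taper of the same window restores the rate $\mathcal O(1/k)$.

## 5. CONCLUSIONS AND FUTURE WORK

A valid averaged lower bound does not by itself make FW converge. For smooth profiles, inequality (4) decides convergence and every exponent below one. For tapered windows, the linear taper is the exact threshold.

Three questions remain open. At $\alpha=1$ we have only a sufficient condition. For nonsmooth profiles we have criteria in both directions but no general equivalence. Finally, the dimension of our counterexamples depends on the profile, and we have not bounded it.

## 6. REFERENCES

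[1] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, 1956.

[2] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[3] Y. Zhang, B. Li, and G. B. Giannakis, "Accelerating Frank-Wolfe with weighted average gradients," *ICASSP*, 2021.

[4] R. M. Freund and P. Grigas, "New analysis and results for the Frank-Wolfe method," *Math. Program.*, 2016.

[5] J. D. Abernethy and J.-K. Wang, "On Frank-Wolfe and equilibrium computation," *NeurIPS*, 2017.

[6] B. Li, A. Sadeghi, and G. B. Giannakis, "Heavy ball momentum for conditional gradient," *NeurIPS*, 2021.

[7] D. Martínez-Rubio and S. Pokutta, "Beyond short steps in Frank-Wolfe algorithms," arXiv:2501.18773.

[8] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

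[9] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," *Math. Program.*, 2025.

[10] B. O'Donoghue, "Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split," arXiv:2612.18620.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[12] J. J. Levin and J. A. Nohel, "On a nonlinear delay equation," *J. Math. Anal. Appl.*, 1964.

[13] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992.

[14] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[15] A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed., Springer, 2014.

[16] L. Döring, M. Savov, L. Trottner, and A. R. Watson, "The uniqueness of the Wiener–Hopf factorisation of Lévy processes and random walks," arXiv:2312.13106.

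[17] V. Vigon, "Votre Lévy rampe-t-il?" *J. London Math. Soc.*, 2002.

[18] D. Azagra and C. Mudarra, "An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces," *J. Math. Anal. Appl.*, 2017.

## APPENDIX

We drop the subscript $\alpha$ from $K_\alpha$, $m_\alpha$, and $T_\alpha$ when it is fixed.

### A. Proof of Lemma 1

Normalize $f(\mathbf x^*)=0$ and $LD^2=1$, and put $\gamma=\alpha/2$. Fix $(c,\nu)$ satisfying (4). All $\mathcal O(\cdot)$ constants in this proof are independent of the instance.

Let $\mathcal X'=\{\mathbf x\in\mathcal X:\ell_{\mathbf x^*}(\mathbf x)\le1\}$. It contains $\mathbf x^*$. It also contains every $\mathbf v_k$, because $\langle\mathbf g_k,\mathbf v_k-\mathbf x^*\rangle\le0$ and $\|\mathbf g_k-\nabla f(\mathbf x^*)\|\le LD$. Write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X'$. Smoothness gives $\|\ell_{\mathbf x}-\ell_{\mathbf y}\|_\infty\le2LD\|\mathbf x-\mathbf y\|$, and hence $\|\ell_{\mathbf x}\|_\infty\le3$.

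**Passage to continuous time.** Put $\mathbf v(t)=\mathbf v_{k+1}$ on $I_k$, and solve $\dot{\mathbf x}=\mathbf v-\mathbf x$ from $\mathbf x(0)=\mathbf x_1$. By (2), $\mathbf x(t_k)=\mathbf x_k$. Let $h(t)=f(\mathbf x(t))$ and $\lambda_t=\ell_{\mathbf x(t)}$, and let $\tilde\lambda_t=\ell_{\mathbf x_k}$ on $I_k$. Define the affine functions

$$F_t=\int_0^tK(t-\tau)e^{\gamma\tau}\lambda_\tau\,d\tau,\qquad \tilde F_t=\int_{-\infty}^tK(t-\tau)e^{\gamma\tau}\tilde\lambda_\tau\,d\tau .$$

By (5), $\tilde F_{t_k}=A_k^\gamma\Phi_k$. We have $|K(s)|+|K'(s)|=\mathcal O(e^{(\gamma-1/2)s})$, and $|I_k|=\mathcal O(e^{-t/2})$ for $t\in I_k$, $k\ge1$. For such $t$ it follows that

$$\|F_t-\tilde F_{t_{k+1}}\|_\infty+\|\partial_tF_t-\partial_t\tilde F_t\|_\infty=\mathcal O(\varepsilon(t)),\qquad\varepsilon(t):=(1+t)e^{(\gamma-1/2)t}.$$

The function $\varepsilon$ is integrable. With $d(t):=\min_{\mathcal X'}F_t\le F_t(\mathbf x^*)\le0$, we obtain

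$$F_t(\mathbf v(t))\le d(t)+\mathcal O(\varepsilon(t)).\tag{6}$$

We will bound in two ways the integral of

$$Z(t):=\Big(\partial_tF_t+cF_t-\int_0^t\nu(s)F_{t-s}\,ds\Big)(\mathbf v(t)).$$

**Upper bound.** As in the be-the-leader argument [14],

$$\int_{I_k}(\partial_t\tilde F_t)(\mathbf v_{k+1})\,dt\le A_{k+1}^\gamma\Phi_{k+1}(\mathbf v_{k+1})-A_k^\gamma\Phi_k(\mathbf v_k).$$

By (6), the last two terms of $Z$ sum to at most $cd-\nu*d+\mathcal O(\varepsilon)$. Moreover, $\int_0^{t_n}(cd-\nu*d)\le0$, since $d\le0$ and $c\ge\|\nu\|_1$. Thus

$$\int_0^{t_n}Z\le A_n^\gamma\Phi_n(\mathbf v_n)+\mathcal O(1).\tag{7}$$

**Lower bound.** Let $\Lambda=\nu*K-K'-cK\in W^{1,1}(0,\infty)$. By (4),

$$\sigma:=\Lambda-\Lambda'=\nu*m-m'-cm-a\nu\ge0 .$$

Hence $e^{-s}\Lambda(s)$ decreases to zero, and $\Lambda\ge0$. Since $\int e^{-\gamma s}K(s)\,ds=1$, the function $q(t)=a-\int_0^te^{-\gamma s}\Lambda(s)\,ds$ decreases to

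$$\kappa:=\gamma+c-\int_0^\infty e^{-\gamma s}\nu(s)\,ds\ \ge\gamma .$$

Set $P(\tau,t)=h(t)-\lambda_\tau(\mathbf x(t))\ge0$ and $J(t)=\int_0^t\Lambda(t-\tau)e^{\gamma\tau}P(\tau,t)\,d\tau\ge0$. Because $\mathbf v=\mathbf x+\dot{\mathbf x}$,

$$\lambda_\tau(\mathbf v(t))=(1+\partial_t)\big(h(t)-P(\tau,t)\big),\qquad\lambda_t(\mathbf v(t))=h+\dot h .$$

Using $P(t,t)=0$, we find for almost every $t$ that

$$\begin{aligned}Z(t)&=ae^{\gamma t}\lambda_t(\mathbf v(t))-\int_0^t\Lambda(t-\tau)e^{\gamma\tau}\lambda_\tau(\mathbf v(t))\,d\tau\\&=e^{\gamma t}q\,(h+\dot h)+\dot J+\int_0^t\sigma(t-\tau)e^{\gamma\tau}P(\tau,t)\,d\tau .\end{aligned}$$

Integrate the $\dot h$ term by parts, using $\dot q\le0$ and $\gamma<1/2$, and compare with (7). This gives

$$A_n^\gamma\big(\kappa h_n-\Phi_n(\mathbf v_n)\big)+\frac\kappa2\int_0^{t_n}h+\int_0^{t_n}\!\!\int_0^t\sigma(s)P(t-s,t)\,ds\,dt=\mathcal O(1).\tag{8}$$

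All terms are nonnegative, as $\Phi_n(\mathbf v_n)\le0$. If $\alpha>0$, then $\kappa>0$ and $\mathcal G_n=\mathcal O(n^{-\alpha})$. If $\alpha=0$ and $\kappa>0$, then $h$ is integrable and Lipschitz, so it tends to zero.

**The case $\alpha=\kappa=0$.** Here $\int\Lambda=a>0$, so $\sigma>0$ on a set of positive measure. For almost every $s$ in this set, (8) makes $P(t-s,t)$ integrable in $t$. Being Lipschitz, it tends to zero.

Suppose that $f(\mathbf y)=\ell_{\mathbf x}(\mathbf y)$. Then $\mathbf y$ minimizes $f-\ell_{\mathbf x}$, and first-order optimality gives $\ell_{\mathbf y}\ge\ell_{\mathbf x}$ on $\mathcal X$. Hence $f(\mathbf x)=\ell_{\mathbf y}(\mathbf x)$, and by symmetry $\ell_{\mathbf x}=\ell_{\mathbf y}$ on $\mathcal X$. By compactness, $P(t-s,t)\to0$ therefore implies $\|\lambda_t-\lambda_{t-s}\|_\infty\to0$.

The real numbers $s$ with the latter property form a group containing a set of positive measure. By Steinhaus's theorem, this group is $\mathbb R$. Dominated convergence now gives $\|F_t-\lambda_t\|_\infty\to0$. By (6), $h+\dot h=\lambda_t(\mathbf v(t))\le o(1)$, and so $h\to0$. □

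### B. Proof of Lemma 2

A *Lévy exponent* is a function

$$\psi(\omega)=\kappa+ib\omega+\varsigma\omega^2+\int_{s\ne0}\Big(1-e^{i\omega s}+\frac{i\omega s}{1+s^2}\Big)\Pi(ds),$$

with $\kappa,\varsigma\ge0$, $b\in\mathbb R$, $\Pi\ge0$, and $\int[s]\,d\Pi<\infty$. A *Bernstein function* is

$$\phi(z)=\kappa+bz+\int_{s>0}(1-e^{-zs})\,\nu(ds),$$

with $\kappa,b,\nu\ge0$ and $\int\min\{s,1\}\,d\nu<\infty$. We use two standard facts.

- *Wiener–Hopf factorization.* Every nonzero Lévy exponent can be written as $\psi(\omega)=\phi_+(-i\omega)\phi_-(i\omega)$ with nonzero Bernstein functions $\phi_\pm$. See [15, Theorem 6.15], and [16, Section 1], which also recalls the random-walk version that covers compound Poisson processes.
- *Resolvents.* If $\phi\ne0$ is Bernstein and $\delta>0$, then $1/(\delta+\phi(i\omega))=\int e^{-i\omega y}U_\delta(dy)$ for a finite positive measure $U_\delta$ on $[0,\infty)$. Also, $\operatorname{Re}\phi(i\omega)\ge0$, and $\phi(i\omega)\neq0$ almost everywhere.

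We assume that no reversal exists and derive (4).

**Separation.** For a Schwartz function $Q$ with $Q'(0)=0$, let $Q^\sharp(s)=(Q(0)-Q(s))(1+s^2)/s^2$. This extends continuously to the compact space $\mathbb R\cup\{\infty\}$, with values $-Q''(0)/2$ at $0$ and $Q(0)$ at $\infty$. It is everywhere positive exactly when $Q$ is peaked.

Consider the pairs $(R^\sharp,-(TR)^\sharp)$ with $R\in C_c^\infty$ and $R'(0)=(TR)'(0)=0$. They form a subspace that misses the open cone of positive pairs. The Hahn–Banach and Riesz theorems give finite nonnegative measures $\pi_1,\pi_2$, not both zero, such that $\int R^\sharp d\pi_2=\int(TR)^\sharp d\pi_1$ for these $R$.

Removing the two linear constraints introduces real multipliers $b_1,b_2$. Thus $\mathcal A_2R=\mathcal A_1TR$ for all $R\in C_c^\infty$, where

$$\begin{aligned}\mathcal A_jQ={}&\pi_j(\{\infty\})Q(0)+b_jQ'(0)-\tfrac12\pi_j(\{0\})Q''(0)\\&+\int_{\mathbb R\setminus\{0\}}\Big(Q(0)-Q(s)+\frac{sQ'(0)}{1+s^2}\Big)\frac{1+s^2}{s^2}\,\pi_j(ds).\end{aligned}$$

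The symbols $\psi_j(\omega)=\mathcal A_je^{i\omega\cdot}$ are Lévy exponents, not both zero. Fourier inversion gives

$$\psi_2=\hat T\psi_1,\qquad\hat T(\omega):=(1+i\omega)\int_0^\infty K(y)e^{i\omega y}\,dy .$$

In particular, $\psi_1\ne0$.

**Removing the descending factor.** This step follows the idea of Vigon's inverse equations [17]. Factor $\psi_1(\omega)=\phi_+(-i\omega)\phi_-(i\omega)$, and let $(\kappa,b,\nu)$ be the data of $\phi_+$. The functional

$$\mathcal BQ=\kappa Q(0)-bQ'(0)+\int(Q(0)-Q(s))\,\nu(ds)$$

has symbol $\phi_+(-i\omega)$. Take $0\le\rho\in C_c^\infty(0,\infty)$ and write $\rho(s)=\int\hat\rho(\omega)e^{i\omega s}d\omega$. On the imaginary axis, $\phi_-/(\delta+\phi_-)$ has modulus at most one and tends to one almost everywhere as $\delta\downarrow0$. Dominated convergence and Fubini's theorem give

$$\mathcal BT\rho=\lim_{\delta\downarrow0}\int\frac{\hat\rho(\omega)\psi_2(\omega)}{\delta+\phi_-(i\omega)}\,d\omega=\lim_{\delta\downarrow0}\int\mathcal A_2\big(\rho(\cdot-y)\big)\,U_\delta(dy)\le0 .$$

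The sign holds because each $\rho(\cdot-y)$ is nonnegative and vanishes near $0$.

**Recovering (4).** Integration by parts shows that

$$TR(s)=-aR(s)+\int_0^\infty m(y)R(s+y)\,dy.\tag{9}$$

Hence $\mathcal BT\rho\le0$ reads

$$a\int\rho\,d\nu+\int_0^\infty\rho(y)\Big(\kappa m(y)+bm'(y)+\int\big(m(y)-m(y-s)\big)\nu(ds)\Big)dy\le0 .$$

The expression in large parentheses is integrable, since $\|m-m(\cdot-s)\|_1=\mathcal O(\min\{s,1\})$. As $\rho$ is arbitrary and $a>0$, the measure $\nu$ has an integrable density. With $c=\kappa+\|\nu\|_1$, we get

$$bm'+cm+a\nu\le\nu*m .$$

If $b=0$, integration gives $c(M+a)\le\|\nu\|_1M\le cM$, where $M=\int K$. Then $c=0$ and $\phi_+=0$, a contradiction. So $b>0$, and division by $b$ yields (4). □

### C. Proof of Lemma 3

**Openness.** The functionals $R'(0)$ and $(TR)'(0)$ are linearly independent on $C_c^\infty$. Otherwise $K-K'$, as a distribution on $\mathbb R$, would be a multiple of the Dirac mass at $0$. That would make $K$ a multiple of $e^s$ on $(0,\infty)$, which is impossible.

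A small change of $\alpha$ changes $T_\alpha R$ little in $C^2(\mathbb R)$. By independence, a small correction of $R$ then restores both derivatives at $0$ to zero. Peakedness survives, because a perturbation $E$ with $E'(0)=0$ obeys $|E(s)-E(0)|\le2\|E\|_{C^2}[s]$. This proves openness. The same correction argument is used twice more in Step 1.

**Step 1: a trigonometric polynomial.** Put $\epsilon=\alpha/4<1/4$ and

$$\bar TS(s):=e^{\epsilon s}\,T(e^{-\epsilon\cdot}S)(s)=\int_0^\infty K_0(y)e^{\epsilon y}\big((1-\epsilon)S+S'\big)(s+y)\,dy .$$

Fix a small $\theta>0$. Correct the reversal by $\mathcal O(\theta)$ so that $Q'(0)=-2\epsilon\theta$ for both $Q=R$ and $Q=-TR$. Both then satisfy $Q(0)>2\theta$ and

$$Q(0)-Q(s)+\theta(e^{-2\epsilon s}-1)\ge c_0[s](1+e^{-2\epsilon s}).$$

For $|s|\le1$ this follows from the $C^2$ estimate. For $|s|\ge1$ it follows from the margin in peakedness. Multiply by $e^{\epsilon s}$ and set $S=e^{\epsilon\cdot}R$. For both $Q=S$ and $Q=-\bar TS$ we obtain

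$$\Gamma_Q(s):=\theta e^{-\epsilon s}+(Q(0)-\theta)e^{\epsilon s}-Q(s)\ \ge\ c_0[s]\cosh\epsilon s.\tag{10}$$

The functions $S$ and $\bar TS$ decay exponentially with all derivatives, and $\bar T$ commutes with shifts. Periodize $S$ with a large period $\Delta$, and take a long partial sum of its Fourier series. On $[-\Delta/2,\Delta/2]$, this changes $S$ and $\bar TS$ arbitrarily little in $C^2$. Restore the two equations $\Gamma_Q'(0)=0$ by a small correction, using the same trigonometric approximations of two test functions on which these equations are independent.

We now have a real trigonometric polynomial $S(s)=\operatorname{Re}\sum_j\zeta_je^{i\omega_js}$ satisfying (10) for $|s|\le\Delta/2$. If $\epsilon>0$, then (10) holds for all $s$ once $\Delta$ is large, because $Q$ is bounded independently of $\Delta$. If $\epsilon=0$, both functions $\Gamma_Q$ are periodic.

**Step 2: a continuous orbit.** Use one complex coordinate for each $j$, with the real inner product. For $t\in\mathbb R$, define

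$$\mathbf x(t)=e^{-\epsilon t}(e^{i\omega_jt})_j,\qquad\mathbf u(t)=e^{-\epsilon t}(\bar\zeta_je^{i\omega_jt})_j,\qquad z(t)=\theta e^{-2\epsilon t}.$$

Let $\mathbf v=\mathbf x+\dot{\mathbf x}$ and $\mathbf g(t)=\int_0^\infty K_0(y)\mathbf u(t-y)\,dy$. With $s=t'-t$, we have

$$\langle\mathbf u(t),\mathbf x(t')\rangle=e^{-\epsilon(t+t')}S(s),\qquad\langle\mathbf g(t),\mathbf v(t')\rangle=e^{-\epsilon(t+t')}\bar TS(s).$$

Consequently,

$$z(t')-z(t)-\langle\mathbf u(t),\mathbf x(t')-\mathbf x(t)\rangle=e^{-\epsilon(t+t')}\Gamma_S(s),\tag{11}$$

$$N(t,t'):=z(t')-z(t)+\langle\mathbf g(t),\mathbf v(t')-\mathbf v(t)\rangle=e^{-\epsilon(t+t')}\Gamma_{-\bar TS}(s).$$

Also,

$$\|\mathbf u(t)-\mathbf u(t')\|^2=2e^{-\epsilon(t+t')}\sum_j|\zeta_j|^2(\cosh\epsilon s-\cos\omega_js).$$

By (10), and periodicity when $\epsilon=0$, the left side of (11) is therefore at least $\|\mathbf u(t)-\mathbf u(t')\|^2/(2L_1)$ for some finite $L_1$. The extension theorem of [18] states that values and gradients prescribed on any set, and satisfying this inequality for all pairs, extend to a convex function with Lipschitz gradient on the whole space. We obtain such an $f_1$ with $f_1(\mathbf x(t))=z(t)$ and $\nabla f_1(\mathbf x(t))=\mathbf u(t)$.

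If $\alpha=0$, use openness to repeat Steps 1–2 with some exponent in $(0,1/2)$. Take the direct sum of the two orbits, add their functions $z$, $f_1$, and $N$, and keep the notation $\epsilon=0$.

In both cases, $\mathbf u,\mathbf g,\mathbf v$ and their derivatives are $\mathcal O(e^{-\epsilon t})$ for $t\ge0$. With $\underline t=\min\{t,t'\}\ge0$, we also have

$$N(t,t')\ge c_0\,e^{-(\epsilon+1/4)\underline t}\,[t'-t].\tag{12}$$

Since $N\ge0$ vanishes on the diagonal, $\dot z=-\langle\mathbf g,\dot{\mathbf v}\rangle$.

**Step 3: discretization.** Prescribe $\bar{\mathbf x}_0=\mathbf x(0)$ and $\bar{\mathbf x}_k=\mathbf x(t_k)$ for $k\ge1$. Define $\bar{\mathbf v}_k$ by (2), and $\bar{\mathbf g}_k$ by line 1 of Alg. 1 applied to $f_1$.

For $k\ge2$, $\bar{\mathbf v}_k$ is the $e^t$-weighted mean of $\mathbf v$ on $I_{k-1}$. Thus

$$\bar{\mathbf v}_k-\mathbf v(t_k)=-\dot{\mathbf v}(t_k)/k+\mathcal O(k^{-2}).$$

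Let $\tilde{\mathbf v}$ be $\mathbf v$ plus the piecewise linear interpolant of these differences at the times $t_k$, $k\ge1$. The interpolant and its derivative are $\mathcal O(1/k)$ on $I_k$.

Next put $\tilde{\mathbf u}=\nabla f_1(\bar{\mathbf x}_k)$ on $I_k$, and let $\tilde{\mathbf g}=K_0*\tilde{\mathbf u}$. By (5), $\tilde{\mathbf g}(t_k)=\bar{\mathbf g}_k$. We have $\|\tilde{\mathbf u}-\mathbf u\|=\mathcal O(e^{-t/3})$ on all of $\mathbb R$. Since $\varphi$ has bounded variation, $e^{s/3}$ is integrable against both $K_0\,ds$ and $|dK_0|$. Therefore $\tilde{\mathbf g}-\mathbf g$ and $\tilde{\mathbf v}-\mathbf v$ are locally Lipschitz, and they and their derivatives are $\mathcal O(e^{-t/3})$ for $t\ge0$.

Set $\tilde z(t)=-\int_0^t\langle\tilde{\mathbf g},\dot{\tilde{\mathbf v}}\rangle$. The derivative of $\tilde z-z$ is $\mathcal O(e^{-(\epsilon+1/3)t})$, so $\tilde z$ converges. Define

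$$\tilde N(t,t'):=\tilde z(t')-\tilde z(t)+\langle\tilde{\mathbf g}(t),\tilde{\mathbf v}(t')-\tilde{\mathbf v}(t)\rangle=\int_t^{t'}\langle\tilde{\mathbf g}(t)-\tilde{\mathbf g}(y),\dot{\tilde{\mathbf v}}(y)\rangle\,dy .$$

The same two formulas hold for $N$. Using the second when $|t'-t|\le1$ and the first otherwise gives

$$|\tilde N-N|=\mathcal O\big(e^{-(\epsilon+1/3)\underline t}\,[t'-t]\big).$$

Hence there is an $n\ge2$ such that $\tilde N$ satisfies (12) for all $t,t'\ge t_n$.

**Step 4: the first $n$ iterations.** Extra coordinates will force the initial choices. Let $\mathbf e_0,\ldots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Let $\boldsymbol\xi_0=\mathbf e_0$, and generate $\boldsymbol\xi_k$ by (2) from the points $\mathbf e_{\min\{k,n\}}$. For $0\le i<n$ and $B\ge3n$, set

$$\mu_i(\boldsymbol\xi)=(B-2i)\sum_{j=1}^i\xi^{(j)}+i\,(1-2\xi^{(0)}).$$

Then $\mu_i(\boldsymbol\xi_0)=-i$. For $k\ge1$,

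$$\mu_i(\boldsymbol\xi_k)=(B-2i)\min\{1,A_i/A_k\}+i .$$

The increment from $i-1$ to $i$ is $1+i(B-3i+1)/A_k$ for $i\le k$, and $-1$ for $i>k$. So at every $\boldsymbol\xi_k$, the index $i=\min\{k,n-1\}$ is maximal with margin at least one.

Convolve $\max_i\mu_i$ with a sufficiently narrow mollifier, which preserves its gradients at all $\boldsymbol\xi_k$. Add $3n\xi^{(0)}+\sum_{j\ge1}j\xi^{(j)}$, and call the result $f_2$. It is convex with Lipschitz gradient. For $k\ge1$, coordinate $j$ of $\sum_{\tau<k}w_{k-1}^\tau\nabla f_2(\boldsymbol\xi_\tau)$ is:

- at least $n+2$, if $j=0$;
- at least $(B-2n)w_j^j$, if $1\le j<\min\{k,n\}$;
- exactly $j$, if $j\ge\min\{k,n\}$.

The middle case uses $\sum_{\tau=j}^{k-1}w_{k-1}^\tau\ge w_j^j>0$, which follows from (5). For large $B$, the average thus selects $\mathbf e_{\min\{k,n\}}$ with margin at least one.

**Step 5: the instance.** Take

$$f(\mathbf x,z,\boldsymbol\xi)=f_1(\mathbf x)+z+B'f_2(\boldsymbol\xi),$$

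$$\mathbf x_0=(\bar{\mathbf x}_0,0,\mathbf e_0),\qquad\mathbf v_k=(\bar{\mathbf v}_k,\tilde z(t_k),\mathbf e_{\min\{k,n\}}).$$

Let $\mathcal X$ be the closed convex hull of $\mathbf x_0$ and all $\mathbf v_k$. These points are bounded, so $\mathcal X$ is compact.

Suppose that Alg. 1 has selected $\mathbf v_1,\ldots,\mathbf v_{k-1}$. The first two blocks of $\mathbf g_k$ are then $(\bar{\mathbf g}_k,1)$, which are bounded uniformly in $k$. For a fixed large $B'$, Step 4 makes $\mathbf v_k$ beat every generator with a different third block by a positive margin. The remaining competitors are $\mathbf v_j$ with $j,k\ge n$ and $j\ne k$. For them,

$$\langle\mathbf g_k,\mathbf v_j-\mathbf v_k\rangle=\tilde N(t_k,t_j),$$

which is bounded away from zero in $j$ by (12). So $\mathbf v_k$ is the unique minimizer over $\mathcal X$. By induction, Alg. 1 follows the prescribed sequence.

As $f$ is convex and $L$-smooth on the whole space for some $L$,

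$$h_k\ge\frac{\|\nabla f(\mathbf x_k)-\nabla f(\mathbf x^*)\|^2}{2L}\ge\frac{\|\mathbf u(t_k)-\mathbf u^*\|^2}{2L},$$

where $\mathbf u^*$ is the first block of $\nabla f(\mathbf x^*)$.

If $\alpha>0$, then $\|\mathbf u(t_k)\|^2$ is a positive multiple of $A_k^{-\alpha/2}$. Whether or not $\mathbf u^*=\mathbf 0$, this gives $\liminf k^\alpha h_k>0$.

If $\alpha=0$, each of the three summands of $f(\mathbf x_k)$ converges, so $h_k$ has a limit. The function $\mathbf u$ has a nonconstant periodic component and $|I_k|\to0$, so $\mathbf u(t_k)$ does not converge. The limit of $h_k$ is therefore positive. □

### D. Proof of Theorem 2

The function $y\mapsto y\varphi(1/y)$ is convex and nonincreasing on $[1,\infty)$. Composition with the square root preserves both properties. Thus $\chi(y)=\frac12\sqrt y\,\varphi(1/\sqrt y)$ is convex and nonincreasing, with $0\le\chi\le a$. By (3), for $k>\tau$,

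$$W_{\tau,k}:=A_kw_{k-1}^\tau=\int_{A_\tau}^{A_{\tau+1}}\chi(A_k/y)\,dy .$$

This is a convex nonincreasing function of $A_k$, with values in $[0,a(\tau+1)]$. Put $W_{\tau,\tau}=0$ and $b_{\tau,k}=(W_{\tau,k}-W_{\tau,k-1})/k$. Since $A_k-A_{k-1}=k$,

$$\sum_{\tau<k}b_{\tau,k}=1,\qquad b_{\tau,\tau+1}\le a,\qquad-a\le b_{\tau,\tau+2}\le b_{\tau,\tau+3}\le\cdots\le0.\tag{13}$$

Set $\Phi_0=0$. The optimality of each $\mathbf v_k$, together with (2), gives

$$\begin{aligned}A_n\Phi_n(\mathbf v_n)&\ge\sum_{k=1}^n(A_k\Phi_k-A_{k-1}\Phi_{k-1})(\mathbf v_k)\\&=\sum_{k=1}^n\sum_{\tau<k}b_{\tau,k}\big(A_k\ell_{\mathbf x_\tau}(\mathbf x_k)-A_{k-1}\ell_{\mathbf x_\tau}(\mathbf x_{k-1})\big).\end{aligned}$$

Let $E_{\tau,k}=A_k\big(f(\mathbf x_k)-\ell_{\mathbf x_\tau}(\mathbf x_k)\big)\ge0$. Then $E_{\tau,\tau}=0$, and smoothness gives $E_{\tau,\tau+1}\le LD^2$. Redefine $b_{\tau,n+1}=0$ and sum by parts:

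$$A_n\mathcal G_n\le\sum_{\tau<n}\sum_{k=\tau+1}^nb_{\tau,k}(E_{\tau,k}-E_{\tau,k-1})=\sum_{\tau<n}\sum_{k=\tau+1}^n(b_{\tau,k}-b_{\tau,k+1})E_{\tau,k}.$$

By (13), only the terms with $k=\tau+1$ can be positive, and each is at most $2aLD^2$. Hence $A_n\mathcal G_n\le n\varphi(1)LD^2$. □

### E. Proof of Lemma 4

Monotonicity gives $a\ge1/2$. The measure $m=m_0$ has mass $1+a$, and (9) holds with this measure. Choose $\rho\in C_c^\infty(0,\infty)$ with $|\rho|\le1$ and $\int\rho'dm>7m(0)$. Choose a peaked $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le\chi(0)=1$.

For small $\delta>0$, let $R=\chi(\cdot/\delta)+\mu\rho$, with $\mu$ determined by $(TR)'(0)=\int R'\,dm=0$. The density of $m$ is continuous near $0$, so as $\delta\downarrow0$,

$$\mu\to\mu_*:=\frac{m(0)}{\int\rho'\,dm}\in(0,1/7).$$

Thus $R$ is peaked for small $\delta$.

By (9), the function $y\mapsto TR(\delta y)$ converges in $C^2[-1,1]$ to $-a\chi(y)+\mu_*\int\rho\,dm$, and its derivative at $0$ vanishes. Hence $TR(s)-TR(0)\ge c_0s^2$ for $|s|\le\delta$.

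For $|s|\ge\delta$, positivity of $m$ gives $TR(s)\ge-\mu(1+2a)$, while $TR(0)\le-a+\mu(1+a)+o(1)$. Their difference is at least $a-\mu(2+3a)-o(1)$. This is positive for small $\delta$, because $2+3a\le7a$. So $-TR$ is peaked as well. □
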